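\documentclass[aps,prx,11pt,tightenlines,onecolumn,notitlepage,nofootinbib]{revtex4-1}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[hmargin=1.25in,vmargin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\seqP}{\widehat{P}}
\newcommand{\seqS}{\widehat{\Sigma}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Asymptotic Reversibility of Coherence-Assisted Thermal Operations for Ergodic Quantum Spin Systems via a Single Swap}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
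Sagawa, Faist, Kato, Matsumoto, Nagaoka and Brand\~ao showed that translation-invariant ergodic states of a quantum spin system on $\mathbb{Z}^d$, with a finite-range translation-invariant Hamiltonian, are reversibly interconvertible by thermal operations assisted by work and a sublinear amount of coherence. The work cost derives from the Kullback-Leibler (KL) divergence rate.
We give a short, self-contained proof.
First, we convert one state into another by a single swap with a suitably chosen finite heat bath, and bound the error by the fluctuations of a classical random variable.
This gives reversibility for all sequences of finite-dimensional systems whose min and max divergence rates coincide and are finite.
Second, we show that the random variable concentrates for ergodic states, which also yields the quantum Stein's lemma relative to truncated local Gibbs states.
The quantum Shannon-McMillan theorem is proved along the way. Only textbook linear algebra and probability are assumed.
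\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

In macroscopic thermodynamics, one function of the state decides which transformations are possible~\cite{LiebYngvason}.
In the resource theory of thermal operations this fails for small systems. Even for a state that commutes with the Hamiltonian, the extractable work and the work of formation are given by two different quantities, the min and the max divergence from the Gibbs state~\cite{HO,AbergWork}.
A single potential reappears for many independent copies of a system, provided that a small source of coherence is available~\cite{Brandao}.

Sagawa, Faist, Kato, Matsumoto, Nagaoka and Brand\~ao~\cite{SFKMNB} extended this reversibility to interacting systems; see also Refs.~\cite{PRL,SagawaBook}, and Ref.~\cite{Mori} for a recent development.
Their proof, which to our knowledge is the only one available in full generality, has two parts.

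The first part shows that coinciding min and max divergence rates imply reversibility.
It discretizes the Hamiltonian, finds a common smoothing for the two divergences, and deduces that coherence between distant energies is small.
It then reduces work extraction and state formation separately to the commuting case, the latter through a reference frame that is prepared, externalized and erased.

The second part shows that the two rates coincide for ergodic states, generalizing the versions of Stein's lemma in Refs.~\cite{HiaiPetz,BS}.
It uses products of typical projectors and semidefinite programming duality, and it takes the quantum Shannon-McMillan theorem~\cite{BKSS,Ogata} as an input.

In this paper we derive both parts from one observation.
Every state $\rho$ is, on its support, the Gibbs state of the Hamiltonian $-\beta^{-1}\ln\rho$.
A heat bath can therefore supply the target state $\rho'$ and absorb the initial state $\rho$, and it only remains to swap them.
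The swap does not conserve energy, but the energy it needs is a constant plus $\beta^{-1}(Z'-Z)$, where $Z$ and $Z'$ are independent classical random variables attached to $\rho$ and $\rho'$.
A battery pays for the typical value, and a coherence source absorbs the fluctuations.
For an ergodic state these fluctuations are sublinear.

\medskip

\paragraph{Main result}
We reprove the main result of Ref.~\cite{SFKMNB}, with the same operations and hypotheses.
Let $\rho$ and $\rho'$ be translation-invariant ergodic states on $\mathbb{Z}^d$ with finite-dimensional sites, and let the Hamiltonian be translation invariant and of finite range.
Then $\rho$ can be converted into $\rho'$, with vanishing error, sublinear coherence and work $w$ per site, if and only if $\beta w$ is at least the increase of the KL divergence rate relative to the Gibbs state (Corollary~\ref{cor:main}).

We also prove the two main theorems from which Ref.~\cite{SFKMNB} obtains this statement. They are Theorems~\ref{thm:reversible} and~\ref{thm:collapse}, both there and here.
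The protocol is in Theorem~\ref{thm:swap}, which replaces the intermediate one-shot estimate of that paper.

\medskip

\paragraph{Relation to earlier work}
Several ingredients are known, and we include their proofs.
The variable $Z$ is the log-likelihood ratio of Nussbaum and Szko{\l}a~\cite{NS}, whose use in hypothesis testing is well established, also for correlated states~\cite{Li,TH,JOPS,DPR}.
Lemma~\ref{lem:test}(a) is due to Li~\cite{Li}, and Lemma~\ref{lem:test}(b) is a variant of the bound in Ref.~\cite{NS}.

Restoring energy conservation with a coherent weight goes back to Refs.~\cite{Brandao,AbergCoherence,SSP}. We use the particle on an interval with which Ref.~\cite{SFKMNB} discretizes the Hamiltonian.
Swaps with tailored thermal systems occur in Refs.~\cite{SSP,ReebWolf}, and for commuting states $Z/\beta$ is the fine-grained free energy of Ref.~\cite{AMOP}.

Our proof of the Shannon-McMillan theorem follows the outline of Ogata~\cite{Ogata}.
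She obtains a suitable local observable from the variational principle and convex duality.
We write the observable down, and estimate its partition function by tiling and averaging, a familiar device in lattice statistical mechanics~\cite{Israel}.

The step that we believe to be new is the exact formula~\eqref{eq:overlap} for the swap between arbitrary, noncommuting states, together with its use to bypass the reduction to the commuting case.

\medskip

\paragraph{Structure of the paper}
Section~\ref{sec:prelim} relates the divergences to $Z$.
Section~\ref{sec:conversion} treats thermal operations, and Section~\ref{sec:ergodic} treats ergodic states.
Section~\ref{sec:discussion} comments on the scope of the argument.

\section{Preliminaries}
\label{sec:prelim}

All Hilbert spaces are finite dimensional, except those of the coherence sources.
A \emph{test} is an operator $Q$ with $0\le Q\le I$, and $\|\cdot\|$ is the operator norm.
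For subnormalized states we use the generalized trace distance
\begin{equation}
D(\rho,\tau):=\tfrac12\|\rho-\tau\|_1+\tfrac12\lvert\tr\rho-\tr\tau\rvert
=\max_{0\le Q\le I}\,\lvert\tr[Q(\rho-\tau)]\rvert .
\end{equation}
The second expression shows that $D$ does not increase under a partial trace.
If $X$ and $Y$ have Hilbert-Schmidt norms $\|X\|_2=1$ and $\|Y\|_2\le1$, then
\begin{equation}
\label{eq:fidelity}
D(XX^\dagger,YY^\dagger)^2\le 1-\lvert\tr[X^\dagger Y]\rvert^2 .
\end{equation}
Indeed, regard $X$ and $Y$ as vectors, complete $Y$ to a unit vector in one extra dimension, and use the formula for the trace distance of two pure states.

\subsection{Divergences and their spectral rates}

Let $\rho$ be a state and let $\sigma$ be positive definite, not necessarily normalized.
We write $S_1(\rho):=-\tr[\rho\ln\rho]$ and $S_1(\rho\|\sigma):=\tr[\rho(\ln\rho-\ln\sigma)]$.
For $0<\eps<1$ and $0<\xi<1$, the smooth min and max divergences~\cite{Datta} and the hypothesis testing divergence are
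\begin{align}
S_0^\eps(\rho\|\sigma)&:=\max_\tau\,\bigl(-\ln\tr[P_\tau\sigma]\bigr),\\
S_\infty^\eps(\rho\|\sigma)&:=\min_\tau\,\ln\min\{\mu:\tau\le\mu\sigma\},\\
S_{\mathrm H}^\xi(\rho\|\sigma)&:=-\ln\min\bigl\{\xi^{-1}\tr[Q\sigma]:\ 0\le Q\le I,\ \tr[Q\rho]\ge\xi\bigr\}.
\end{align}
Here $\tau$ ranges over subnormalized states with $D(\rho,\tau)\le\eps$, and $P_\tau$ projects onto the support of $\tau$.
Multiplying $\sigma$ by $e^{x}$ subtracts $x$ from each of the four divergences.

Consider sequences $\seqP=\{\rho_n\}$ and $\seqS=\{\sigma_n\}$, where $n$ runs over an unbounded set of positive integers.
The lower and upper spectral divergence rates are
\begin{equation}
\underline S(\seqP\|\seqS):=\lim_{\eps\to0}\liminf_{n\to\infty}\frac{S_0^\eps(\rho_n\|\sigma_n)}{n},
\qquad
\overline S(\seqP\|\seqS):=\lim_{\eps\to0}\limsup_{n\to\infty}\frac{S_\infty^\eps(\rho_n\|\sigma_n)}{n}.
\end{equation}
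The rates $S_1(\seqP\|\seqS)$ and $S_{\mathrm H}^\xi(\seqP\|\seqS)$ are the limits of the corresponding divergences divided by $n$, when these limits exist.

\subsection{The log-likelihood ratio}

Fix orthonormal eigenvectors,
\begin{equation}
\rho=\sum_i p_i\ket{\psi_i}\bra{\psi_i},\qquad \sigma=\sum_j q_j\ket{e_j}\bra{e_j},
\end{equation}
keeping only the indices $i$ with $p_i>0$.
Draw a pair $(i,j)$ at random and define $Z$ by
\begin{equation}
\label{eq:Z}
\PP(i,j):=p_i\,\lvert\langle e_j|\psi_i\rangle\rvert^2,\qquad Z:=\ln p_i-\ln q_j .
\end{equation}
We call $Z$ the \emph{log-likelihood ratio} of $(\rho,\sigma)$.
The marginal distributions are $\PP(i)=p_i$ and $\PP(j)=\bra{e_j}\rho\ket{e_j}$.
Thus $-\ln q_j$ is distributed as the outcome of measuring $-\ln\sigma$ in the state $\rho$, and $\EE Z=S_1(\rho\|\sigma)$.

\begin{lemma}
\label{lem:test}
Let $z\in\mathbb{R}$.
\begin{enumerate}
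\item[(a)] There is a projector $Q_z$ with $\tr[Q_z\sigma]\le e^{-z}$ and $\tr[Q_z\rho]\ge\PP(Z>z)$.
\item[(b)] Every test $Q$ satisfies $\sqrt{\PP(Z\le z)}\le\sqrt{e^z\tr[Q\sigma]}+\sqrt{1-\tr[Q\rho]}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Order the eigenvalues as $p_1\le p_2\le\cdots$, and let $\Pi_i$ project onto the span of those $e_j$ with $q_j<e^{-z}p_i$, so that $\Pi_1\le\Pi_2\le\cdots$.
Let $Q_z$ project onto the span of the vectors $\Pi_i\psi_i$.
The Gram-Schmidt procedure, in this order, gives $Q_z=\sum_i\ket{v_i}\bra{v_i}$, where $v_i$ is zero or a unit vector in the range of $\Pi_i$.
Hence $\tr[Q_z\sigma]\le\sum_ie^{-z}p_i=e^{-z}$.
Since $\|\Pi_i\psi_i\|^2=\langle\Pi_i\psi_i|Q_z\psi_i\rangle$, we have $\|Q_z\psi_i\|\ge\|\Pi_i\psi_i\|$.
Therefore $\tr[Q_z\rho]\ge\sum_ip_i\|\Pi_i\psi_i\|^2=\PP(Z>z)$.

(b) Write $\langle e_j|\psi_i\rangle=\bra{e_j}Q\ket{\psi_i}+\bra{e_j}(I-Q)\ket{\psi_i}$, and apply Minkowski's inequality to the sum over the pairs with $p_i\le e^zq_j$. This gives
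\begin{equation}
\sqrt{\PP(Z\le z)}\le
\Bigl(\sum_{i,j}e^zq_j\lvert\bra{e_j}Q\ket{\psi_i}\rvert^2\Bigr)^{1/2}
+\Bigl(\sum_{i,j}p_i\lvert\bra{e_j}(I-Q)\ket{\psi_i}\rvert^2\Bigr)^{1/2}.
\end{equation}
The two sums are at most $e^z\tr[Q^2\sigma]$ and $\tr[(I-Q)^2\rho]$. Finally, $Q^2\le Q$ and $(I-Q)^2\le I-Q$.
\end{proof}

\begin{definition}[Concentration]
The pair $(\seqP,\seqS)$ \emph{concentrates at} $c\in\mathbb{R}$ if the log-likelihood ratios $Z_n$ of $(\rho_n,\sigma_n)$ satisfy $Z_n/n\to c$ in probability.
\end{definition}

\begin{lemma}
\label{lem:tails}
For $0<\eps<1$ and $t>0$,
\begin{equation}
\label{eq:tails}
\PP\bigl(Z>S_\infty^\eps(\rho\|\sigma)+t\bigr)\le\eps+e^{-t},
\qquad
\PP\bigl(Z\le S_0^\eps(\rho\|\sigma)-t\bigr)\le2\eps+2e^{-t}.
\end{equation}
Consequently, if $\underline S(\seqP\|\seqS)=\overline S(\seqP\|\seqS)=c\in\mathbb{R}$, then $(\seqP,\seqS)$ concentrates at $c$.
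\end{lemma}

\begin{proof}
Let $\tau$ be optimal for $S_\infty^\eps$, and put $z=S_\infty^\eps+t$.
Lemma~\ref{lem:test}(a) gives $\PP(Z>z)\le\eps+\tr[Q_z\tau]\le\eps+e^{-t}$.
Next let $\tau$ be optimal for $S_0^\eps$.
Then $1-\tr[P_\tau\rho]=\tr[(I-P_\tau)(\rho-\tau)]\le\eps$, and Lemma~\ref{lem:test}(b) with $Q=P_\tau$ gives the second bound.

The smooth divergences are monotone in $\eps$. For each fixed $\eps$, the hypothesis on the rates therefore gives $\limsup_n S_\infty^\eps/n\le c\le\liminf_n S_0^\eps/n$.
Taking $t=\sqrt n$, we get $\limsup_n\PP(|Z_n/n-c|>\delta)\le3\eps$ for every $\delta>0$, and $\eps$ is arbitrary.
\end{proof}

\section{Asymptotic state convertibility by a single swap}
\label{sec:conversion}

\subsection{Thermodynamic operations}

Fix an inverse temperature $\beta>0$, and consider systems $S$ and $S'$ with Hamiltonians $H$ and $H'$.
The next two definitions restate Definitions~3 and~5--7 of Ref.~\cite{SFKMNB}.

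\begin{definition}[Assisted thermal operation]
\label{def:TO}
A \emph{$(w,\eta)$-assisted thermal operation} is specified by the following data:
\begin{itemize}
\item a bath $B$ with Hamiltonian $H_B$ and Gibbs state $\gamma_B:=e^{-\beta H_B}/\tr e^{-\beta H_B}$;
\item batteries $W,W'$ with energy eigenstates $\ket{E},\ket{E'}$, where $E-E'=w$;
\item coherence sources $C,C'$, possibly infinite dimensional, with $\|H_C\|,\|H_{C'}\|\le\eta$ and with pure states $\ket{\zeta},\ket{\zeta'}$;
\item a partial isometry $V:SBCW\to S'BC'W'$ with $VH_{\rm in}=H_{\rm out}V$, where $H_{\rm in}$ and $H_{\rm out}$ are the sums of the Hamiltonians on the two sides.
\end{itemize}
The operation is the completely positive, trace-nonincreasing map
\begin{equation}
\label{eq:Phi}
\Phi(X):=\tr_B\bigl[M(X\otimes\gamma_B)M^\dagger\bigr],\qquad M:=\bra{E',\zeta'}V\ket{E,\zeta}.
\end{equation}
Limits of such maps over larger and larger baths are also admitted.
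\end{definition}

\begin{definition}[State conversion]
We write $\rho\xrightarrow{w,\eta,\eps}\rho'$ if some $(w,\eta)$-assisted thermal operation satisfies $D(\Phi(\rho),\rho')\le\eps$.
For sequences of states and Hamiltonians, we write $\seqP\xrightarrow{w}\seqP'$ if $\rho_n\xrightarrow{w_n,\eta_n,\eps_n}\rho_n'$ with $w_n/n\to w$, $\eta_n/n\to0$ and $\eps_n\to0$.
\end{definition}

Since $1-\tr\Phi(\rho)\le\eps$, the ancillas end in the prescribed state $\ket{E',\zeta'}$ with probability at least $1-\eps$.
For optimality of the work cost we need just one property of these maps.

\begin{lemma}
\label{lem:gibbs}
A $(w,\eta)$-assisted thermal operation satisfies $\Phi(e^{-\beta H})\le e^{\beta(w+2\eta)}e^{-\beta H'}$.
\end{lemma}

\begin{proof}
We have $e^{-\beta(H+H_B)}\otimes\ket{E,\zeta}\bra{E,\zeta}\le e^{\beta(E+\eta)}e^{-\beta H_{\rm in}}$, and
\begin{equation}
Ve^{-\beta H_{\rm in}}V^\dagger=e^{-\beta H_{\rm out}/2}\,VV^\dagger e^{-\beta H_{\rm out}/2}\le e^{-\beta H_{\rm out}}.
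\end{equation}
Hence
\begin{equation}
Me^{-\beta(H+H_B)}M^\dagger\le e^{\beta(E+\eta)}\bra{E',\zeta'}e^{-\beta H_{\rm out}}\ket{E',\zeta'}\le e^{\beta(w+2\eta)}e^{-\beta(H'+H_B)}.
\end{equation}
Trace out $B$ and divide by $\tr e^{-\beta H_B}$. The resulting inequality is preserved under limits.
\end{proof}

\subsection{State convertibility by thermal operations}

The first theorem applies to any two states, with or without coherence between energy levels.

\begin{theorem}[Conversion by a swap]
\label{thm:swap}
Let $Z$ and $Z'$ be the log-likelihood ratios of $(\rho,e^{-\beta H})$ and $(\rho',e^{-\beta H'})$, drawn independently.
For all $a\in\mathbb{R}$ and $t,\eta>0$, we have $\rho\xrightarrow{w,\eta,\eps}\rho'$ with
\begin{equation}
\beta w=a+t,\qquad
\eps^2=e^{-t}+2\,\EE\min\Bigl\{1,\frac{|Z'-Z-a|}{\beta\eta}\Bigr\}.
\end{equation}
\end{theorem}

Its asymptotic consequence requires no lattice structure and no bound on the growth of the Hamiltonians or of the dimensions.

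\begin{theorem}[Reversibility from the collapse of the spectral rates]
\label{thm:reversible}
Let $\seqP,\seqP'$ be sequences of states of finite-dimensional systems with Hamiltonians $H_n,H_n'$. Put $\seqS=\{e^{-\beta H_n}\}$ and $\seqS'=\{e^{-\beta H'_n}\}$.
Suppose that, for some $c,c'\in\mathbb{R}$,
\begin{equation}
\underline S(\seqP\|\seqS)=\overline S(\seqP\|\seqS)=c,\qquad
\underline S(\seqP'\|\seqS')=\overline S(\seqP'\|\seqS')=c'.
\end{equation}
Then $\seqP\xrightarrow{w}\seqP'$ if and only if $\beta w\ge c'-c$.
\end{theorem}

In particular, the conversion is possible at the work rate $(c'-c)/\beta$ and can be undone at the opposite rate. It is possible at zero work rate exactly when $c\ge c'$.

\subsection{Proof of Theorems~\ref{thm:swap} and~\ref{thm:reversible}}

\subsubsection{Restoring energy conservation}

A coherence source implements any contraction, at the price of damping each matrix element according to its energy mismatch.
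Put $f(u):=1-\min\{1,|u|\}$.

\begin{lemma}
\label{lem:weight}
Let $B$ be a bath and let $U:SB\to S'B$ satisfy $\|U\|\le1$.
Write the spectral decompositions $H+H_B=\sum_xxP_x$ and $H'+H_B=\sum_yyP'_y$.
For any $w\in\mathbb{R}$ and $\eta>0$, there is a $(w,\eta)$-assisted thermal operation~\eqref{eq:Phi} with
\begin{equation}
\label{eq:M}
M=\sum_{x,y}f\Bigl(\frac{y-x-w}{\eta}\Bigr)\,P'_yUP_x .
\end{equation}
\end{lemma}

\begin{proof}
Let $C=C'=L^2([0,\eta])$, let $H_C$ be the position operator, and let $\zeta=\zeta'$ be the normalized constant function.
Let $J:C\to L^2(\mathbb{R})$ be the inclusion, and let $\Theta_u$ be the translation by $u$ on $L^2(\mathbb{R})$. Then
\begin{equation}
H_C\,J^\dagger\Theta_uJ=J^\dagger\Theta_uJ\,(H_C+u),\qquad
\bra{\zeta}J^\dagger\Theta_uJ\ket{\zeta}=f(u/\eta).
\end{equation}
Define
\begin{equation}
G:=\sum_{x,y}P'_yUP_x\otimes J^\dagger\Theta_{x+w-y}J
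=J^\dagger\Bigl(\sum_yP'_y\otimes\Theta_{-y}\Bigr)U\Bigl(\sum_xP_x\otimes\Theta_{x+w}\Bigr)J .
\end{equation}
The first expression gives $\bra{\zeta}G\ket{\zeta}=M$ and
\begin{equation}
\label{eq:intertwine}
(H'+H_B+H_C)\,G=G\,(H+H_B+H_C+w).
\end{equation}
The second gives $\|G\|\le1$, because both sums in parentheses are unitary.

It remains to complete $G$ to an isometry, by giving the output battery extra levels that record a failure.
Let $W$ have a single level, of energy $E=w$.
Choose an eigenvector $\ket{g}$ of $H'$, with eigenvalue $g$.
Let $W'$ be the direct sum of a level $\ket{E'}$ of energy $0$ and a copy of $S$ with Hamiltonian $H+w-g$.
The isometry $\iota:\ket{\varphi}_S\mapsto\ket{g}_{S'}\ket{\varphi}_{W'}$ satisfies $(H'+H_{W'})\iota=\iota(H+w)$ and $\bra{E'}\iota=0$.
Therefore
\begin{equation}
V:=G\otimes\ket{E'}+\iota\,(I-G^\dagger G)^{1/2}
\end{equation}
is an isometry with $\bra{E'}V=G$.
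It conserves energy by~\eqref{eq:intertwine}, which also shows that $G^\dagger G$ commutes with $H+H_B+H_C$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:swap}}

\begin{proof}
Write $\rho=\sum_ip_i\ket{\psi_i}\bra{\psi_i}$ and $H\ket{e_j}=E_j\ket{e_j}$, so that $Z=\ln p_i+\beta E_j$.
In the same way write $Z'=\ln p'_k+\beta E'_l$, with eigenvectors $\psi'_k$ and $e'_l$.
Choose the bath
\begin{equation}
B:=\operatorname{supp}\rho'\oplus\operatorname{supp}\rho,\qquad
\beta H_B:=(-\ln\rho')\oplus(t-\ln\rho).
\end{equation}
Its Gibbs state is $\gamma_B=\lambda\rho'\oplus(1-\lambda)\rho$, with $\lambda=1/(1+e^{-t})$.
Let $U$ be the swap
\begin{equation}
U:=\sum_{i,k}\ket{\psi'_k,\psi_i}_{S'B}\,\bra{\psi_i,\psi'_k}_{SB},
\end{equation}
and put $\omega:=\rho\otimes\gamma_B$. Then $\tr_B[U\omega U^\dagger]=\lambda\rho'$.
Let $M$ and $\Phi$ be given by Lemma~\ref{lem:weight}.

In the product energy eigenbases, the only matrix elements of $U$ that can be nonzero are
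\begin{equation}
\label{eq:element}
\bra{e'_l,\psi_i}U\ket{e_j,\psi'_k}=\langle\psi_i|e_j\rangle\,\langle e'_l|\psi'_k\rangle .
\end{equation}
The initial energy $x$ and the final energy $y$ of this transition satisfy
\begin{equation}
\beta(y-x-w)=(\beta E'_l+t-\ln p_i)-(\beta E_j-\ln p'_k)-(a+t)=Z'-Z-a .
\end{equation}
The corresponding matrix element of $M$ is thus~\eqref{eq:element} multiplied by $\phi:=f\bigl((Z'-Z-a)/(\beta\eta)\bigr)$.
That of $U\omega$ is~\eqref{eq:element} multiplied by $\lambda p_ip'_k$. Hence
\begin{equation}
\label{eq:overlap}
\tr[(U\omega)^\dagger M]
=\lambda\sum_{i,j,k,l}p_i\lvert\langle e_j|\psi_i\rangle\rvert^2\;p'_k\lvert\langle e'_l|\psi'_k\rangle\rvert^2\;\phi
=\lambda\,\EE\phi .
\end{equation}
Apply~\eqref{eq:fidelity} with $X=\lambda^{-1/2}U\omega^{1/2}$ and $Y=M\omega^{1/2}$, and trace out $B$. We obtain
\begin{equation}
D(\rho',\Phi(\rho))^2\le1-\lambda(\EE\phi)^2\le(1-\lambda)+2\,\EE(1-\phi)\le\eps^2,
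\end{equation}
as claimed.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:reversible}}

By Lemma~\ref{lem:tails}, it suffices to prove the following statement.

\begin{proposition}
\label{prop:conversion}
Let $\seqS=\{e^{-\beta H_n}\}$ and $\seqS'=\{e^{-\beta H'_n}\}$.
If $(\seqP,\seqS)$ concentrates at $c$ and $(\seqP',\seqS')$ concentrates at $c'$, then $\seqP\xrightarrow{w}\seqP'$ if and only if $\beta w\ge c'-c$.
\end{proposition}

\begin{proof}
Suppose that $\beta w\ge c'-c$, and put $a_n:=n(c'-c)$.
By concentration, there are positive numbers $\delta_n\to0$ with $\PP(|Z'_n-Z_n-a_n|>n\delta_n)\le\delta_n$.
Apply Theorem~\ref{thm:swap} with $t_n:=n\beta w-a_n+\sqrt n$ and $\beta\eta_n:=n\sqrt{\delta_n}$.
Then $w_n/n\to w$, $\eta_n/n\to0$, and
$\eps_n^2\le e^{-\sqrt n}+2\sqrt{\delta_n}+2\delta_n\to0$.

Conversely, let the maps $\Phi_n$ realize $\seqP\xrightarrow{w}\seqP'$, and fix $\delta>0$.
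Let $Q'_n$ be the projector of Lemma~\ref{lem:test}(a) for $(\rho'_n,e^{-\beta H'_n})$ at $z=n(c'-\delta)$.
Then $Q_n:=\Phi_n^\dagger(Q'_n)$ is a test with $\tr[Q_n\rho_n]\ge\tr[Q'_n\rho'_n]-\eps_n\to1$, and Lemma~\ref{lem:gibbs} gives
\begin{equation}
\tr[Q_ne^{-\beta H_n}]\le e^{n(\beta w-c'+\delta)+o(n)}.
\end{equation}
Insert $Q_n$ into Lemma~\ref{lem:test}(b) at $z=n(c+\delta)$.
The left-hand side tends to $1$ and the last term tends to $0$, which forces $c+\beta w-c'+2\delta\ge0$.
Let $\delta\to0$.
\end{proof}

\section{Collapse of the spectral rates for ergodic states}
\label{sec:ergodic}

\subsection{Concentration implies quantum Stein's lemma}

The following converse to Lemma~\ref{lem:tails} reduces the collapse of the spectral rates to a weak law of large numbers.

\begin{lemma}
\label{lem:stein}
If $(\seqP,\seqS)$ concentrates at $c$, then for all $0<\xi<1$,
\begin{equation}
S_{\mathrm H}^\xi(\seqP\|\seqS)=\underline S(\seqP\|\seqS)=\overline S(\seqP\|\seqS)=c .
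\end{equation}
\end{lemma}

\begin{proof}
Fix $\delta>0$, and let $Q_n$ be the projector of Lemma~\ref{lem:test}(a) at $z=n(c-\delta)$.
Since $\tr[Q_n\rho_n]\to1$, we get $\liminf_nS_{\mathrm H}^\xi/n\ge c-\delta$.
By Lemma~\ref{lem:test}(b), every test with $\tr[Q\rho_n]\ge\xi$ satisfies
\begin{equation}
\sqrt{e^{n(c+\delta)}\tr[Q\sigma_n]}\ge\sqrt{\PP(Z_n\le n(c+\delta))}-\sqrt{1-\xi},
\end{equation}
and the right-hand side has a positive limit.
Thus $\limsup_nS_{\mathrm H}^\xi/n\le c+\delta$, and the hypothesis testing rate equals $c$.

The operator $Q_n\rho_nQ_n$ is supported in the range of $Q_n$, and $D(\rho_n,Q_n\rho_nQ_n)\to0$ by~\eqref{eq:fidelity} with $X=\rho_n^{1/2}$ and $Y=Q_nX$.
Hence $\underline S\ge c-\delta$ for every $\delta>0$.

To bound $\overline S$, write $\sigma_n=e^{-\beta H_n}$.
A one-dimensional system with zero Hamiltonian has $Z=0$, so Proposition~\ref{prop:conversion} converts it into $\seqP$ at the work rate $c/\beta$.
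The outputs $\tau_n:=\Phi_n(1)$ satisfy $D(\rho_n,\tau_n)\to0$, and $\tau_n\le e^{nc+o(n)}\sigma_n$ by Lemma~\ref{lem:gibbs}.
Hence $\overline S\le c$.

Finally, take $\eps<1/3$ and $t=\sqrt n$ in~\eqref{eq:tails}.
The event $S_0^\eps-\sqrt n<Z_n\le S_\infty^\eps+\sqrt n$ has probability at least $1-3\eps-o(1)$, so concentration gives $\underline S\le c\le\overline S$.
\end{proof}

\subsection{Ergodic states and local Gibbs states}
\label{sec:lattice}

Each site of $\mathbb{Z}^d$ carries a Hilbert space of dimension $\nu<\infty$.
Let $\Lambda_\ell:=\{-\ell,\dots,\ell\}^d$ and $n:=|\Lambda_\ell|$, and let $T_x$ translate observables by $x\in\mathbb{Z}^d$.
A state of the lattice is a family of density operators $\rho_\Lambda$ on the finite regions, consistent under partial traces.
We write $\langle A\rangle$ for the expectation of a local observable, and put $\rho_n:=\rho_{\Lambda_\ell}$ and $\seqP:=\{\rho_n\}$.

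\begin{definition}[Ergodicity]
The state is \emph{translation invariant} if $\langle T_x(A)\rangle=\langle A\rangle$ for all $x$ and all local $A$.
It is \emph{ergodic} if, in addition, the variance of $|\Lambda_m|^{-1}\sum_{x\in\Lambda_m}T_x(A)$ tends to $0$ as $m\to\infty$, for every local self-adjoint $A$.
\end{definition}

For a self-adjoint $A$ acting on $\Lambda_k$, and for $\ell\ge k$, define the observable
\begin{equation}
\label{eq:extensive}
A_n:=\sum_{x\in\Lambda_{\ell-k}}T_x(A)
\end{equation}
on $\Lambda_\ell$.
We use ergodicity only through the following consequence of Chebyshev's inequality and of $|\Lambda_{\ell-k}|/n\to1$:
\begin{equation}
\label{eq:LLN}
\text{the outcome of measuring $A_n/n$ in $\rho_n$ converges to $\langle A\rangle$ in probability.}
\end{equation}

A \emph{local translation-invariant Hamiltonian} is a sequence $H_n:=\sum_{x\in\Lambda_{\ell-r}}T_x(h)$, where $h$ is self-adjoint and acts on $\Lambda_r$.
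Its truncated Gibbs states $\seqS^\Box=\{\sigma_n^\Box\}$ are
\begin{equation}
\sigma_n^\Box:=e^{-\beta H_n-n\pi_n},\qquad \pi_n:=\frac1n\ln\tr e^{-\beta H_n}.
\end{equation}

We recall the standard proof that the pressure $\pi_\infty:=\lim_n\pi_n$ exists.
Fix $k\ge r$ and $b:=|\Lambda_k|$.
Cover all but $o(n)$ sites of $\Lambda_\ell$ by disjoint translates of $\Lambda_k$ inside $\Lambda_\ell$, and keep only the $|\Lambda_{k-r}|$ terms of $H_n$ that fit in each translate.
Since $\lvert\ln\tr e^X-\ln\tr e^Y\rvert\le\|X-Y\|$ for self-adjoint $X,Y$, this gives
\begin{equation}
\limsup_{n\to\infty}|\pi_n-\pi_b|\le\beta\|h\|\bigl(1-|\Lambda_{k-r}|/b\bigr).
\end{equation}
The right-hand side vanishes as $k\to\infty$, so $\pi_n$ converges.

\subsection{Stein's lemma and reversibility for ergodic states}

The energy term in $Z_n=\ln p_i+\beta E_j$ concentrates by~\eqref{eq:LLN}.
We treat the other term by comparing $-\ln\rho_n$ with an observable of the form~\eqref{eq:extensive}.

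\begin{proposition}[Quantum Shannon-McMillan theorem~\cite{BKSS}]
\label{prop:SM}
Let $\seqP$ be translation invariant and ergodic, and put $s:=\inf_nS_1(\rho_n)/n$.
Let $Y_n:=-\frac1n\ln p_i$, where the eigenvector $\psi_i$ of $\rho_n$ is drawn with probability $p_i$.
Then $\EE|Y_n-s|\to0$. In particular, $S_1(\rho_n)/n\to s$.
\end{proposition}

\begin{proof}
Fix $\delta>0$, and choose $k$ such that $S_1(\rho_{\Lambda_k})<b(s+\delta)$, where $b:=|\Lambda_k|$.
Mixing $\rho_{\Lambda_k}$ with a small amount of the maximally mixed state gives a full-rank state on $\Lambda_k$, which we write as $e^{-A}$, with
\begin{equation}
\tr e^{-A}=1,\qquad \langle A\rangle<b(s+\delta).
\end{equation}

Split the sum~\eqref{eq:extensive} as $A_n=\sum_{\alpha}A^{(\alpha)}$, according to the $b$ residue classes $\alpha$ of $x$ modulo $(2k+1)\mathbb{Z}^d$.
Within one class the cubes $x+\Lambda_k$ are disjoint, and they cover $\Lambda_{\ell-2k}$.
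Thus $e^{-A^{(\alpha)}}$ is a tensor product of states and of the identity on at most $n-|\Lambda_{\ell-2k}|$ sites.
By convexity of $X\mapsto\tr e^X$,
\begin{equation}
\label{eq:partition}
\tr e^{-A_n/b}\le\frac1b\sum_\alpha\tr e^{-A^{(\alpha)}}\le\nu^{\,n-|\Lambda_{\ell-2k}|}=e^{o(n)}.
\end{equation}

The log-likelihood ratio of $(\rho_n,e^{-A_n/b})$ is $n(R_n-Y_n)$, where $R_n$ is distributed as the outcome of measuring $A_n/(bn)$ in $\rho_n$.
Lemma~\ref{lem:test}(b) with $Q=I$, together with~\eqref{eq:partition}, gives $\PP(R_n-Y_n\le-\delta)\le e^{-n\delta+o(n)}$.
By~\eqref{eq:LLN}, $\PP(R_n>s+\delta)\to0$.
Therefore $\PP(Y_n>s+2\delta)\to0$, and this holds for every $\delta>0$.

Since $\rho_n$ has at most $\nu^n$ eigenvalues, $\PP(Y_n>y)\le\min\{1,(\nu e^{-y})^n\}\le\nu e^{-y}$.
By dominated convergence,
\begin{equation}
\EE(Y_n-s)_+=\int_s^\infty\PP(Y_n>y)\,dy\longrightarrow0 .
\end{equation}
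Finally, $\EE Y_n=S_1(\rho_n)/n\ge s$, so that $\EE|Y_n-s|\le2\,\EE(Y_n-s)_+\to0$.
\end{proof}

Define the free energy density of an ergodic state by
\begin{equation}
F(\seqP):=\langle h\rangle-\beta^{-1}s .
\end{equation}

\begin{theorem}[Collapse of the spectral rates]
\label{thm:collapse}
Let $\seqP$ be a translation-invariant ergodic state on $\mathbb{Z}^d$, and let $H_n$ be a local translation-invariant Hamiltonian, as in Section~\ref{sec:lattice}.
Then $(\seqP,\{e^{-\beta H_n}\})$ concentrates at $\beta F(\seqP)$.
Moreover, for all $0<\xi<1$, the following rates exist and are equal:
\begin{equation}
S_{\mathrm H}^\xi(\seqP\|\seqS^\Box)=\underline S(\seqP\|\seqS^\Box)=\overline S(\seqP\|\seqS^\Box)=S_1(\seqP\|\seqS^\Box)=\beta F(\seqP)+\pi_\infty .
\end{equation}
\end{theorem}

\begin{proof}
The log-likelihood ratio of $(\rho_n,e^{-\beta H_n})$ satisfies $Z_n/n=\beta E_j/n-Y_n$, where $E_j$ is distributed as the outcome of measuring $H_n$ in $\rho_n$.
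By~\eqref{eq:LLN}, the uniformly bounded variable $E_j/n$ converges to $\langle h\rangle$, in probability and hence in mean.
With Proposition~\ref{prop:SM}, $Z_n/n\to\beta F(\seqP)$ in both senses.
Replacing $e^{-\beta H_n}$ by $\sigma_n^\Box$ adds the constant $\pi_n$ to $Z_n/n$.
The first three rates now follow from Lemma~\ref{lem:stein}, and the fourth from $\EE Z=S_1(\rho\|\sigma)$.
\end{proof}

\begin{corollary}[Main result]
\label{cor:main}
Let $\seqP$ and $\seqP'$ be translation-invariant ergodic states on $\mathbb{Z}^d$, each with a local translation-invariant Hamiltonian.
Then
\begin{equation}
\seqP\xrightarrow{w}\seqP'\quad\text{if and only if}\quad w\ge F(\seqP')-F(\seqP).
\end{equation}
If the two Hamiltonians are the same, this threshold equals $\beta^{-1}\bigl[S_1(\seqP'\|\seqS^\Box)-S_1(\seqP\|\seqS^\Box)\bigr]$.
Either state may also be replaced by the sequence of truncated Gibbs states, with $F(\seqS^\Box):=-\pi_\infty/\beta$.
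\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:collapse} with Proposition~\ref{prop:conversion}.
For the last claim, the log-likelihood ratio of $(\sigma_n^\Box,e^{-\beta H_n})$ is the constant $-n\pi_n$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

By Lemmas~\ref{lem:tails} and~\ref{lem:stein}, the spectral rates collapse to a finite value exactly when $Z_n/n$ converges to that value in probability.
These two lemmas serve to recover Theorems~\ref{thm:reversible} and~\ref{thm:collapse} in the language of Ref.~\cite{SFKMNB}.
The conversion criterion of Corollary~\ref{cor:main} needs neither of them, and it uses no smooth divergence.

\paragraph*{One-shot conversion.}
Suppose that $S_\infty^\eps(\rho\|e^{-\beta H})\le S+\Delta$ and $S_0^\eps(\rho\|e^{-\beta H})\ge S-\Delta$, where $0<\eps<1$ and $\Delta\ge0$.
With $t:=\ln(1/\eps)$, the bounds~\eqref{eq:tails} give $\PP(|Z-S|>\Delta+t)\le6\eps$.
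Theorem~\ref{thm:swap} then converts $\rho$ into the one-dimensional system of zero energy with work $(t-S)/\beta$, and back with work $(t+S)/\beta$.
For any $\kappa>0$, each direction can be carried out with coherence $\eta=(\Delta+t)/(\beta\kappa)$ and error at most $\sqrt{13\eps+2\kappa}$.

This is the counterpart of Theorem~1 of Ref.~\cite{SFKMNB}. The trade-off between the parameters is different, and we do not claim to reproduce the constants given there.
Those constants involve the spectral range of $H$, which the asymptotic argument of Ref.~\cite{SFKMNB} takes to be polynomial in $n$.
The spectral range does not enter here, because we never dephase the state.

\paragraph*{Other reference states.}
Each of the four divergences is nonincreasing in its second argument.
The equality of the rates in Theorem~\ref{thm:collapse} therefore persists for any $\sigma_n$ with $e^{-o(n)}\sigma_n^\Box\le\sigma_n\le e^{o(n)}\sigma_n^\Box$.
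Appendix~C of Ref.~\cite{SFKMNB} passes to the reduced states of a unique infinite-volume Gibbs state by quoting a comparison of this kind.
That comparison is not needed for the main result, and we have not reproved it.

\paragraph*{Limitations.}
The bath and the interaction depend on both states and are in general nonlocal, as Definition~\ref{def:TO} permits.
The protocol thus does not address unknown input states, which are studied in Ref.~\cite{Mori}.
From ergodicity alone we obtain $\eta_n=o(n)$, with no explicit rate.
If $Z_n$ and $Z_n'$ have variances of order $n$, then Theorem~\ref{thm:swap} with $a=\EE(Z'_n-Z_n)$ shows that any $\eta_n$ with $\eta_n/\sqrt n\to\infty$ suffices.

\begin{thebibliography}{99}

\bibitem{LiebYngvason}
E.~H. Lieb and J.~Yngvason, ``The physics and mathematics of the second law of thermodynamics,'' Phys. Rep. \textbf{310}, 1 (1999).

\bibitem{HO}
M.~Horodecki and J.~Oppenheim, ``Fundamental limitations for quantum and nanoscale thermodynamics,'' Nat. Commun. \textbf{4}, 2059 (2013).

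\bibitem{AbergWork}
J.~{\AA}berg, ``Truly work-like work extraction via a single-shot analysis,'' Nat. Commun. \textbf{4}, 1925 (2013).

\bibitem{Brandao}
F.~G.~S.~L. Brand\~ao, M.~Horodecki, J.~Oppenheim, J.~M. Renes, and R.~W. Spekkens, ``Resource theory of quantum states out of thermal equilibrium,'' Phys. Rev. Lett. \textbf{111}, 250404 (2013).

\bibitem{SFKMNB}
T.~Sagawa, P.~Faist, K.~Kato, K.~Matsumoto, H.~Nagaoka, and F.~G.~S.~L. Brand\~ao, ``Asymptotic reversibility of thermal operations for interacting quantum spin systems via generalized quantum Stein's lemma,'' J. Phys. A \textbf{54}, 495303 (2021), arXiv:1907.05650.

\bibitem{PRL}
P.~Faist, T.~Sagawa, K.~Kato, H.~Nagaoka, and F.~G.~S.~L. Brand\~ao, ``Macroscopic thermodynamic reversibility in quantum many-body systems,'' Phys. Rev. Lett. \textbf{123}, 250601 (2019).

\bibitem{SagawaBook}
T.~Sagawa, \emph{Entropy, Divergence, and Majorization in Classical and Quantum Thermodynamics} (Springer, Singapore, 2022).

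\bibitem{Mori}
Y.~Mori, K.~Watanabe, and R.~Takagi, ``Universal work extraction for correlated quantum states on 1D spin chains,'' arXiv:2612.49181.

\bibitem{HiaiPetz}
F.~Hiai and D.~Petz, ``The proper formula for relative entropy and its asymptotics in quantum probability,'' Commun. Math. Phys. \textbf{143}, 99 (1991).

\bibitem{BS}
I.~Bjelakovi\'c and R.~Siegmund-Schultze, ``An ergodic theorem for the quantum relative entropy,'' Commun. Math. Phys. \textbf{247}, 697 (2004).

\bibitem{BKSS}
I.~Bjelakovi\'c, T.~Kr\"uger, R.~Siegmund-Schultze, and A.~Szko{\l}a, ``The Shannon-McMillan theorem for ergodic quantum lattice systems,'' Invent. Math. \textbf{155}, 203 (2004).

\bibitem{Ogata}
Y.~Ogata, ``The Shannon-McMillan theorem for AF $C^*$-systems,'' Lett. Math. Phys. \textbf{103}, 1367 (2013), arXiv:1303.2288.

\bibitem{NS}
M.~Nussbaum and A.~Szko{\l}a, ``The Chernoff lower bound for symmetric quantum hypothesis testing,'' Ann. Statist. \textbf{37}, 1040 (2009).

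\bibitem{Li}
K.~Li, ``Second-order asymptotics for quantum hypothesis testing,'' Ann. Statist. \textbf{42}, 171 (2014), arXiv:1208.1400.

\bibitem{TH}
M.~Tomamichel and M.~Hayashi, ``A hierarchy of information quantities for finite block length analysis of quantum tasks,'' IEEE Trans. Inf. Theory \textbf{59}, 7693 (2013).

\bibitem{JOPS}
V.~Jak\v{s}i\'c, Y.~Ogata, C.-A. Pillet, and R.~Seiringer, ``Quantum hypothesis testing and non-equilibrium statistical mechanics,'' Rev. Math. Phys. \textbf{24}, 1230002 (2012).

\bibitem{DPR}
N.~Datta, Y.~Pautrat, and C.~Rouz\'e, ``Second-order asymptotics for quantum hypothesis testing in settings beyond i.i.d.\ -- quantum lattice systems and more,'' J. Math. Phys. \textbf{57}, 062207 (2016), arXiv:1510.04682.

\bibitem{AbergCoherence}
J.~{\AA}berg, ``Catalytic coherence,'' Phys. Rev. Lett. \textbf{113}, 150402 (2014).

\bibitem{SSP}
P.~Skrzypczyk, A.~J. Short, and S.~Popescu, ``Work extraction and thermodynamics for individual quantum systems,'' Nat. Commun. \textbf{5}, 4185 (2014).

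\bibitem{ReebWolf}
D.~Reeb and M.~M. Wolf, ``An improved Landauer principle with finite-size corrections,'' New J. Phys. \textbf{16}, 103011 (2014).

\bibitem{AMOP}
\'A.~M. Alhambra, L.~Masanes, J.~Oppenheim, and C.~Perry, ``Fluctuating work: From quantum thermodynamical identities to a second law equality,'' Phys. Rev. X \textbf{6}, 041017 (2016), arXiv:1601.05799.

\bibitem{Israel}
R.~B. Israel, \emph{Convexity in the Theory of Lattice Gases} (Princeton University Press, Princeton, 1979).

\end{thebibliography}

\end{document}
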